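\documentclass[journal]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\newtheorem{theo}{Theorem}
\newtheorem{lemm}{Lemma}
\newtheorem{corl}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sign}{sign}

\begin{document}
\title{Sharp Rates for Learning from Sign Queries\\ with Arbitrary Designs and Few Rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how accurately a structured unit vector can be learned from $m$ signs of linear measurements, when the measurements may be designed freely and are made in $T$ rounds. Over classes of Gaussian width $w$, the optimal worst-case error is $(w^2/m)^{(1-3^{-T})/2}$ up to absolute constants, for every $T$ and all $w^2\le m\le e^{w^2}$. The upper bound is deterministic, and the lower bound holds for randomized strategies that know the class. For one round, this shows that $\Theta(w^2/\epsilon^3)$ hyperplanes are needed in the worst case to cut a set into cells of diameter $\epsilon$. The rate $w^2/\epsilon^2$, conjectured by Plan and Vershynin and so far refuted for Gaussian hyperplanes, is therefore out of reach of every arrangement. It is attained after $\log_3\log(m/w^2)$ rounds, and no sooner, up to an additive constant. We also find the optimal one-round error for approximately low-rank matrices. For Lipschitz generative priors, we prove that complexity and accuracy multiply in the number of measurements, where the known lower bound only added them.
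\end{abstract}

\begin{IEEEkeywords}
One-Bit Compressed Sensing, Query Learning, Hyperplane Tessellations, Limited Adaptivity, Gaussian Width
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{L}{earning} a vector from the signs of linear measurements is a basic task in machine learning and signal processing. It describes a learner who requests labels from an unknown linear classifier, and also a sensor that keeps one bit per measurement. In high dimensions, the vector is assumed to lie in a structured class $K$, whose complexity is usually summarized by its Gaussian width $w$. Queries are often submitted in batches, so the number of rounds matters along with the number of queries.

Gaussian queries reach error $\epsilon$ after $\tilde O(w^2/\epsilon^3)$ measurements. However, $O(w^2/\epsilon^2)$ bits suffice to describe a point of $K$ to that accuracy, by Sudakov's inequality. This gap raises two questions. Can the extra factor $1/\epsilon$ be removed by designing the queries for the class? If not, how many rounds of feedback are needed to remove it? The existing lower bounds that exhibit this factor rely on the queries being random, so they answer neither question.

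We answer both. With $T$ rounds, the optimal number of queries is of order
\[
w^2\,\epsilon^{-2/(1-3^{-T})}.
\]
The exponent is $3$ for one round, $9/4$ for two and $27/13$ for three. In particular, no design improves on Gaussian queries by more than logarithmic factors in the worst case. For one round, this already happens on approximately low-rank matrices. Table~\ref{tab} compares these results with earlier ones.

The main difficulty is the lower bound for several rounds. After the first round, the learner can aim its hyperplanes at the remaining uncertainty and exploit directions in which that uncertainty is small. We show that convexity limits this advantage. A convex set of Gaussian measure $e^{-I}$ has only $O(I)$ thin directions. Once these are paid for, each hyperplane carries only $O(\eta)$ nats about the signal at a scale $\eta$ times finer. We then build a finite class that behaves like a Gaussian vector at each of $T+1$ scales, against all strategies at once.

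\begin{table}[t]
\caption{Number of queries needed for error $\epsilon$. The entries in the last column hold for all designs, in the ranges of Theorem~\ref{thm:main}. The low-rank row assumes $\epsilon^2\ge r/d$.}
\label{tab}
\centering\footnotesize
\begin{tabular}{lll}
\hline
Class & Earlier & \textbf{This paper}\\
\hline
Width $w$, $T=1$ & $\tilde O(w^2/\epsilon^3)$ & $\Theta(w^2/\epsilon^3)$\\
Width $w$, any $T$ & $\Omega(w^2/\epsilon^2)$ & $\Theta(w^2\epsilon^{-2/(1-3^{-T})})$\\
Approx.\ rank $r$, $T=1$ & $\tilde O(rd/\epsilon^3)$ & $\Theta(rd/\epsilon^3)$\\
Generative, $T=1$ & $\Omega(k\log(LR)+\frac k\epsilon)$ & $\Omega(\frac k\epsilon\log(LR))$\\
\hline
\end{tabular}
\end{table}

\subsection{Related Works}
One-bit compressed sensing was introduced in \cite{bb}, and near-optimal error decay for sparse vectors was obtained in \cite{jlbb}. Plan and Vershynin \cite{pv} raised the problem of the minimal number of hyperplanes that tessellate a general set. They showed that $O(w^2/\epsilon^6)$ random hyperplanes preserve all distances to within $\epsilon$. Oymak and Recht \cite{or} improved the exponent, and obtained $\tilde O(w^2/\epsilon^3)$ for the diameter of the cells. Efficient decoders are studied in \cite{cy}.

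The conjectured rate $w^2/\epsilon^2$ for distance preservation was refuted for Gaussian hyperplanes by Dirksen, Mendelson and Stollenwerk \cite{dms}, and on the sphere by Dirksen and Strachan \cite{ds}. Chen, Mazumdar and Yuan \cite{cmy} recently proved near-optimal recovery lower bounds for approximately sparse signals under random measurements. These are the closest results to our one-round bounds. The lower bounds for Euclidean recovery under arbitrary designs that we know of come from counting cells \cite{jlbb,abk,lgts}. For generative priors, Liu \emph{et al.} \cite{lgts} obtained in this way the additive bound in Table~\ref{tab}, against an upper bound of $O(\frac k\epsilon\log\frac{LR}{\epsilon^2})$.

Adaptive thresholds give exponentially small error for exactly sparse vectors \cite{bfnpw}, and repeated localization is standard in active learning \cite{bl}. Our algorithm combines such localization with quantized phase measurements \cite{bouf}. Its schedule resembles the grids used for batched bandits \cite{prcs}. Our lower bound conditions on a noisy copy of the signal and charges for the information revealed, as in stochastic localization \cite{eldan,em}. We are not aware of an earlier sharp trade-off between rounds and sign queries in terms of Gaussian width.

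Section~\ref{sec:setting} defines the problem and states the results. Section~\ref{sec:alg} presents the algorithm, and Section~\ref{sec:analysis} proves the upper and lower bounds. Section~\ref{sec:conc} concludes. Two appendices contain the auxiliary proofs.

\section{Problem Setting and Main Results}\label{sec:setting}

An unknown vector $x$ lies in a known subset $K$ of the unit sphere $S^{n-1}\subset\R^n$. A query is any vector $a\in\R^n$, and its answer is $\sign\ip{a}{x}$, with $\sign(0)=1$. A \emph{$(T,m)$-strategy} makes at most $m$ queries in total, in $T$ rounds. The queries of a round may depend on $K$ and on the answers from earlier rounds. The strategy then outputs $\hat x\in\R^n$.

Let $e_T^{\rm det}(K,m)$ be the infimum of all $\epsilon$ for which some deterministic $(T,m)$-strategy has $|\hat x-x|\le\epsilon$ for every $x\in K$. Here $|\cdot|$ is the Euclidean norm. Define $e_T^{\rm ran}(K,m)$ in the same way for randomized strategies, which only have to succeed with probability at least $1/2$ for each fixed $x$. Thus $e_T^{\rm ran}\le e_T^{\rm det}$. The Gaussian width of $K$ is
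\[
w(K)=\E\sup_{x\in K}\ip{g}{x},
\]
where $g$ is standard Gaussian. The class of approximately rank-$r$ matrices is
\[
K_{d,r}=\{X\in\R^{d\times d}:\ \|X\|_F=1,\ \|X\|_*\le\sqrt r\},
\]
where $\|\cdot\|_*$ is the nuclear norm.

\begin{theo}[Main Results]\label{thm:main}
There are absolute constants $c,C>0$ for which the following hold.
\begin{itemize}
\item (\textbf{Gaussian width}): Let $T\ge1$, $w\ge1$ and $w^2\le m\le e^{w^2}$, and put
\[
\delta_T=(w^2/m)^{(1-3^{-T})/2}.
\]
Every class with $w(K)\le w$ has $e_T^{\rm det}(K,m)\le C\delta_T$. Some finite class with $w(K)\le w$ has $e_T^{\rm ran}(K,m)\ge c\,\delta_T$.
\item (\textbf{Low rank}): Let $d\ge20$, $2\le r\le d$ and $m\ge1$. Both $e_1^{\rm det}(K_{d,r},m)$ and $e_1^{\rm ran}(K_{d,r},m)$ lie between $c$ and $C$ times
\[
\min\{1,\ (rd/m)^{1/3},\ d^2/m\}.
\]
\item (\textbf{Generative priors}): Let $\epsilon\le c$, $LR\ge C$ and $k\log(LR)\ge C\log(1/\epsilon)$. There is an $L$-Lipschitz map from the ball of radius $R$ in $\R^k$ into a unit sphere with the following property. Every randomized one-round strategy with error $\epsilon$ on its range makes at least $c\,\frac k\epsilon\log(LR)$ queries.
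\end{itemize}
\end{theo}

The third statement matches the upper bound of \cite{lgts} whenever $LR$ is at least a fixed power of $1/\epsilon$. In the first statement, the condition $m\le e^{w^2}$ is used only for the lower bound, and the dimension of the hard class depends on the parameters.

Since $\delta_T=(w^2/m)^{1/2}(m/w^2)^{3^{-T}/2}$, the fully adaptive rate $(w^2/m)^{1/2}$ is attained up to a constant exactly when $T\ge\log_3\log(m/w^2)-O(1)$. At the other extreme, $T=1$ gives the optimal size of a tessellation.

\begin{corl}[Optimal tessellations]
Let $\epsilon$ be below a small absolute constant and let $w^2\ge6\log(1/\epsilon)$. Every class of width at most $w$ can be cut into cells of diameter at most $\epsilon$ by $O(w^2/\epsilon^3)$ hyperplanes through the origin. Some such class needs $\Omega(w^2/\epsilon^3)$ of them, however they are chosen.
\end{corl}
\begin{proof}
The best error of a fixed set of queries is within a factor of two of the largest diameter of a cell. Apply Theorem~\ref{thm:main} with $T=1$ and $m$ a suitable constant multiple of $w^2/\epsilon^3$. For the lower bound, note that $w^2\cdot\epsilon^{-3}\le e^{w^2/2}\cdot e^{w^2/2}$.
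\end{proof}

We first give the algorithm and prove the upper bounds. We then bound what one round can reveal, and deduce the lower bounds for Gaussian width and generative priors. The low-rank lower bound comes last.

\section{The Proposed Algorithm}\label{sec:alg}

The algorithm maintains the set of points of $K$ that agree with all answers so far. Suppose that this set has diameter $\Delta$, and that we wish to reduce the diameter to $\epsilon$. We map the set into $O(w^2/\epsilon^2)$ planes, which is enough to keep points at distance $\epsilon$ apart. In a typical plane, the polar angle of the image is already known to within $O(\Delta)$. Hence $O(\Delta/\epsilon)$ lines through the origin locate it to within $O(\epsilon)$. The round costs $O(w^2\Delta/\epsilon^3)$ queries.

Balancing these costs leads to the sequence
\begin{equation}\label{eq:delta}
\alpha=\frac{w^2}{m},\qquad \delta_t=\alpha^{(1-3^{-t})/2},\qquad \delta_t^3=\alpha\,\delta_{t-1}.
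\end{equation}
Algorithm~\ref{alg} adds a geometric factor so that the total cost does not grow with $T$. We set $B=\max\{2,2\sqrt{C_0}\}$, where $C_0$ is the constant of Theorem~\ref{thm:cut} below. Since $K$ is arbitrary, we count only queries and rounds, and make no claim about running time.

\begin{algorithm}[t]
\caption{Localization by phase queries}\label{alg}
$K_0\leftarrow K$; \ $\Delta_t\leftarrow\min\{2,\,B2^{T-t}\delta_t\}$ for $0\le t\le T$\;
\For{$t=1,\dots,T$}{
\If{$\Delta_t<2$}{ask the queries that Theorem~\ref{thm:cut} gives for $K_{t-1}$, with $\Delta=\Delta_{t-1}$ and $\epsilon=\Delta_t$\;}
$K_t\leftarrow$ the points of $K_{t-1}$ that agree with the answers\;
}
Output any point of $K_T$\;
\end{algorithm}

\section{Performance Analysis}\label{sec:analysis}

\subsection{Specific Notations}
Logarithms are natural, and $c,C$ denote positive absolute constants that may change between occurrences. We write $\mathsf H$ for entropy, $\mathsf I$ for mutual information, and $\gamma$ for the standard Gaussian measure on $\R^n$. For $0<\eta\le1/2$, let $\gamma_{z,\eta}$ be the law of $\sqrt{1-\eta^2}\,z+\eta g$, where $g\sim\gamma$. A half-space may be open, closed, empty or all of $\R^n$. The \emph{cells} of a list of queries are the sets on which all answers are constant.

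We prove the lower bounds for subsets of the unit ball and \emph{affine} queries $\sign(\ip{a}{x}+b)$. The first lemma transfers them to the sphere. The second bounds the uncertainty about a sign given a noisy observation. Both are proved in Appendix~\ref{app:lemmas}.

\begin{lemm}\label{lem:lift}
Let $K$ lie in the unit ball and let $\iota(x)=(1,x)/\sqrt{1+|x|^2}$. Then $w(\iota(K))\le w(K)$. A $(T,m)$-strategy with error $\epsilon$ on $\iota(K)$ yields an affine $(T,m)$-strategy with error $4\epsilon$ on $K$, with at least the same success probability.
\end{lemm}

\begin{lemm}\label{lem:sign}
Let $\xi,N$ be real random variables with $\E N^2\le\tau^2$, where $\tau>0$. Suppose that, given $N$, the variable $\xi$ has a density bounded by $f$. Then $\mathsf H(\sign\xi\mid\xi+N)\le5f\tau$.
\end{lemm}

\subsection{Analysis of the Algorithm}

\begin{theo}\label{thm:cut}
Let $K'\subset S^{n-1}$ have diameter at most $\Delta\le2$ and width at most $w$, where $w\ge1$. For $0<\epsilon\le\Delta$, there are at most
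\[
C_0\min\{w^2/\epsilon^2,\ n\}\cdot\Delta/\epsilon
\]
queries whose cells meet $K'$ in sets of diameter at most $\epsilon$. Here $C_0$ is an absolute constant.
\end{theo}
\begin{proof}
Put $W=\min\{w/\epsilon,\sqrt n\}\ge1/2$, so that $w(K')\le2W$.

\emph{Distant pairs.} By \cite[Theorem 1.2]{pv}, there are $C(\E\sup_{K'}|\ip{g}{x}|)^2$ hyperplanes such that the fraction separating any two points of $K'$ is within $1/10$ of their angle divided by $\pi$. The expectation is at most $2w(K')+1$. Hence $CW^2$ queries separate all pairs at distance more than $1/2$.

\emph{Choice of planes.} Fix $x_0\in K'$. To each pair $x,x'\in K'$ with $\epsilon<h=|x'-x|\le1/2$, associate the triple
\[
\theta=(x,u,v),\qquad u=\frac{x'-x}{h},\qquad v=\frac{x-x_0}{\Delta}.
\]
Then $|\ip{x}{u}|=h/2\le1/4$ and $|v|\le1$. The three components range over sets of width at most $2W$, $2W$ and $W$.

Let $G$ be a $2\times n$ standard Gaussian matrix, and write $G\theta=(Gx,Gu,Gv)\in\R^6$. The covariance of $(Gx,Gu)$ has eigenvalues in $[3/4,5/4]$, and $\E|Gv|^2\le2$. So there are absolute constants $c_0,\Lambda>0$ such that, with probability at least $c_0$,
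\begin{equation}\label{eq:good}
|Gx-e_1|\le\tfrac1{20},\qquad |Gu-e_2|\le\tfrac1{20},\qquad |Gv|\le\Lambda.
\end{equation}
Fix a Lipschitz function $F:\R^6\to[0,1]$ that equals one on this region and vanishes outside the region with all three radii doubled.

Take independent copies $G_1,\dots,G_D$. We apply Gaussian symmetrization, and then the Sudakov--Fernique inequality conditionally on the $G_i$ (see \cite{hdp}). With independent standard Gaussians $g_i\in\R$ and $\zeta_i\in\R^6$, this gives
\begin{align*}
&\E\sup_\theta\Big[\E F(G\theta)-\frac1D\sum_iF(G_i\theta)\Big]\\
&\quad\le\frac CD\,\E\sup_\theta\sum_ig_iF(G_i\theta)\\
&\quad\le\frac CD\,\E\sup_\theta\sum_i\ip{\zeta_i}{G_i\theta}\le\frac{CW}{\sqrt D}.
\end{align*}
For the last step, condition on the $\zeta_i$. Each component of $\theta$ is then paired with a standard Gaussian vector times a scalar, and this scalar has mean at most $\sqrt{2D}$. For $D=\lceil CW^2\rceil$ the bound is at most $c_0/2$. We can therefore fix matrices with $G_ix_0\ne0$ for all $i$, such that every $\theta$ has some $i$ with $F(G_i\theta)>0$.

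\emph{Close pairs.} Let $\phi_i$ be the polar angle of $G_ix_0$. For each $i$, ask the queries $G_i^\top(-\sin\phi,\cos\phi)^\top$ with
\[
\phi=\phi_i+j\epsilon/4,\qquad j\in\mathbb Z,\quad |j|\le28\Lambda\Delta/\epsilon+1.
\]
There are at most $CW^2\Delta/\epsilon$ of them.

Given a close pair, choose $i$ with $F(G_i\theta)>0$. Put $p=G_ix$, $q=G_iu$ and $p'=G_ix'=p+hq$. We have $\det(p,q)\ge0.8$, $0.9\le|p|\le1.1$ and $|p'|\le1.65$. Thus the oriented angle from $p$ to $p'$ has sine at least $0.44h$, and it lies in $(\epsilon/4,\pi)$. The angle between $p$ and $G_ix_0$ is at most $\pi|p-G_ix_0|/|p|\le7\Lambda\Delta$. Hence one of the chosen angles lies strictly between those of $p$ and $p'$. Its query separates $x$ from $x'$.
\end{proof}

We now prove the upper bounds of Theorem~\ref{thm:main}. In Algorithm~\ref{alg}, the $\Delta_t$ are nonincreasing and $\Delta_0=2$. By induction, $K_t$ has diameter at most $\Delta_t$, so the error is at most $B\delta_T$. By \eqref{eq:delta}, a round with $\Delta_t<2$ uses at most
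\[
\frac{C_0w^2\Delta_{t-1}}{\Delta_t^3}\le\frac{2C_0m}{B^24^{T-t}}\le\frac{m}{2\cdot4^{T-t}}
\]
queries. These numbers sum to less than $m$.

For matrices, $w(K_{d,r})\le2\sqrt{rd}$, because a $d\times d$ Gaussian matrix has expected operator norm at most $2\sqrt d$. With $\Delta=2$ and $n=d^2$, Theorem~\ref{thm:cut} gives error $\epsilon$ from $C\min\{rd/\epsilon^3,d^2/\epsilon\}$ queries, as required.

\subsection{Analysis of Information per Round}

Suppose that the earlier answers confine the signal to a convex set $Q$ whose Gaussian measure is not too small. The next theorem says that, after one more round, the new cell is usually not too small either, when measured at a finer scale around a noisy copy of the signal.

\begin{theo}\label{thm:round}
Let $Q\subset\R^n$ be convex with $\gamma(Q)\ge e^{-I}$, where $I\ge1$. Let $\mathcal P$ be the partition of $Q$ into the cells of at most $m$ affine queries. For $0<\eta\le1/2$, $I'>0$ and $Z\sim\gamma$,
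\[
\E\sum_{P\in\mathcal P}\min\{\gamma_{Z,\eta}(P),e^{-I'}\}
\le\gamma(Q)\,\frac{16I\log\frac1\eta+9m\eta}{I'}.
\]
\end{theo}
\begin{proof}
Put $s=\sqrt{1-\eta^2}$. Draw $Z\sim\gamma$ and then $X\sim\gamma_{Z,\eta}$, and condition this pair on $X\in Q$. In the rest of the proof, all expectations and entropies refer to the conditioned law. Under it, $X$ has law $\gamma(\cdot\mid Q)$, and $Z=sX+\eta g$ with $g\sim\gamma$ independent of $X$.

Let $S\in\mathcal P$ be the cell containing $X$, and let $y=-\log\gamma_{Z,\eta}(S)\ge0$. The left side of the claim equals $\gamma(Q)\E\min\{1,e^{y-I'}\}$. We have
\[
\min\{1,e^{y-I'}\}\le(y+1)/I'.
\]
This is clear for $y\ge I'$. For $u=I'-y>0$, it follows from $e^{-u}\le1/(1+u)$ and $(1+y)(1+u)\ge I'$. It therefore suffices to prove
\begin{equation}\label{eq:goal}
1+\E y\le16I\log(1/\eta)+9m\eta.
\end{equation}

Given $Z$, the cell $P$ has probability $\gamma_{Z,\eta}(P)/\gamma_{Z,\eta}(Q)$. Also, $Z$ has density $\gamma_{z,\eta}(Q)/\gamma(Q)$ with respect to $\gamma$. Nonnegativity of relative entropy gives $\E\log\gamma_{Z,\eta}(Q)\ge\log\gamma(Q)$. Hence
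\begin{equation}\label{eq:y}
\E y=\mathsf H(S\mid Z)-\E\log\gamma_{Z,\eta}(Q)\le\mathsf H(S\mid Z)+I.
\end{equation}

\emph{Thin directions.} Let $\Sigma$ be the covariance of $X$, with eigenvalues $\lambda_i>0$. Gaussians maximize entropy for a given covariance, so
\[
I\ge D_{\rm KL}\big(\gamma(\cdot\mid Q)\,\|\,\gamma\big)\ge\frac12\sum_i(\lambda_i-1-\log\lambda_i).
\]
All terms are nonnegative, and each $\lambda_i<1/2$ contributes at least $(\log2-1/2)/2>1/11$. Let $V$ be the span of the corresponding eigenvectors, and let $\Pi$ and $\Pi^\perp$ be the projections onto $V$ and $V^\perp$. Then $\dim V\le11I$.

We reveal these directions more precisely, through
\[
Y=\Sigma^{-1/2}\Pi X+\eta g',
\]
where $g'$ is an independent standard Gaussian vector in $V$. Given $X$, the variables $Y$ and $Z$ are independent. Moreover, $\Sigma^{-1/2}\Pi X$ has identity covariance on $V$. Therefore
\begin{equation}\label{eq:thin}
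\mathsf I(S;Y\mid Z)\le\mathsf I(X;Y)\le\tfrac{11}{2}I\log(1+\eta^{-2}).
\end{equation}

\emph{Individual answers.} From $(Y,Z)$ one can compute
\begin{align*}
\Sigma^{1/2}Y+s^{-1}\Pi^\perp Z&=X+N,\\
\text{where}\quad N&=\eta\Sigma^{1/2}g'+\eta s^{-1}\Pi^\perp g.
\end{align*}
The centered vector $N$ is independent of $X$. Its covariance is at most $3\eta^2\Sigma$, because $s^{-2}\le4/3$ and the eigenvalues of $\Sigma$ on $V^\perp$ are at least $1/2$.

Consider a query $(a,b)$ with $a\ne0$. Since $Q$ is convex, $\ip{a}{X}+b$ has a log-concave density, and its variance is $v=a^\top\Sigma a$. Such a density is bounded by $v^{-1/2}$ \cite[Lemma 5.5]{lv}. Also $\E\ip{a}{N}^2\le3\eta^2v$. By Lemma~\ref{lem:sign}, the answer has entropy at most $5\sqrt3\,\eta\le9\eta$ given $(Y,Z)$. Queries with $a=0$ have constant answers. Thus $\mathsf H(S\mid Y,Z)\le9m\eta$.

Together with \eqref{eq:y} and \eqref{eq:thin}, this gives
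\[
1+\E y\le2I+\tfrac{11}2I\log(1+\eta^{-2})+9m\eta.
\]
For $\eta\le1/2$, the first two terms are at most $2.9I\log(1/\eta)$ and $12.8I\log(1/\eta)$. This proves \eqref{eq:goal}.
\end{proof}

\subsection{Analysis of Arbitrary Strategies}

We next iterate Theorem~\ref{thm:round}, and replace the Gaussian vector at each scale by a finite codebook. The codebooks at coarse scales are small, which is what keeps the width small.

\begin{theo}\label{thm:lower}
Let $m,T\ge1$, $\eta_1,\dots,\eta_T\in(0,1/2]$ and $I_0,\dots,I_T\ge10$ satisfy
\begin{equation}\label{eq:budget}
\sum_{t=1}^Tb_t\le\frac18,\qquad b_t=\frac{16I_{t-1}\log(1/\eta_t)+9m\eta_t}{I_t}.
\end{equation}
Put $\sigma_0=1$ and $\sigma_t=\eta_1\cdots\eta_t$. There are finite subsets $\mathcal Z_0,\dots,\mathcal Z_T$ of the unit ball of some $\R^n$, with
\[
\log|\mathcal Z_t|\le C\big(I_t+\log(mI_T)\big),
\]
and a distribution on $K^\circ=\sum_t\sigma_t\mathcal Z_t$, under which every affine $(T,m)$-strategy has $\PP(|\hat x-x|\le\sigma_T/12)\le1/4$.
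\end{theo}

Condition \eqref{eq:budget} implies $I_t\ge88I_{t-1}$ and $\log(1/\eta_t)\le I_t$. Put $\kappa_t=e^{-3I_t}$. A \emph{configuration} is a list of at most $m$ half-spaces, divided into two groups. The first group has an intersection $Q$, and the second cuts $Q$ into a partition $\mathcal P$. For $1\le t\le T$, the configuration defines
\[
f_t(z)=\sum_{P\in\mathcal P}\min\{\gamma_{z,\eta_t}(P),e^{-I_t}\}\in[0,1].
\]
The following lemma is proved by sampling in Appendix~\ref{app:code}.

\begin{lemm}\label{lem:code}
Assume \eqref{eq:budget}. For some $n$, there are sets $\mathcal C_0,\dots,\mathcal C_T\subset\R^n$ with
\[
6I_t\le\log|\mathcal C_t|\le C(I_t+\log(mI_T))
\]
such that the following hold for $Z_t$ uniform on $\mathcal C_t$.
\begin{enumerate}
\item[(a)] All points of $\mathcal C_t$ have norm at most $3\sqrt n$, and their pairwise distances exceed $\sqrt n/2$.
\item[(b)] $|\PP(Z_t\in P)-\gamma(P)|\le\kappa_t$ for every intersection $P$ of at most $m$ half-spaces.
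\item[(c)] If $t<T$, then $\E f_{t+1}(Z_t)\le\int f_{t+1}\,d\gamma+\kappa_t$ for every configuration.
\end{enumerate}
\end{lemm}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $Z_0,\dots,Z_T$ be independent and as in Lemma~\ref{lem:code}. With $s_t=\sqrt{1-\eta_t^2}$, define
\[
X_T=Z_T,\qquad X_{t-1}=s_tZ_{t-1}+\eta_tX_t.
\]
The signal is $X_0/(3\sqrt n)$. By (a), it lies in a set $K^\circ$ of the stated form. After rescaling, we may regard $X_0$ as the signal and $\sigma_T\sqrt n/4$ as the target error. By averaging, it suffices to treat a deterministic strategy.

If $Z_t,\dots,Z_T$ were independent standard Gaussians, $X_t$ would be standard Gaussian. Replace them one at a time, using (b) and the fact that affine preimages of half-spaces are half-spaces. For every intersection $P$ of at most $m$ half-spaces, we obtain
\begin{equation}\label{eq:hybrid}
|\PP(X_t\in P)-\gamma(P)|\le\sum_{u\ge t}\kappa_u\le2\kappa_t.
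\end{equation}

\emph{Heavy cells.} The answers in the first $t$ rounds partition $\R^n$ into \emph{level-$t$ cells}, each an intersection of at most $m$ half-spaces. Given $Z_0,\dots,Z_{t-1}$, we have $X_0=\Phi_t(X_t)$ for an invertible affine map $\Phi_t$. Call a level-$t$ cell \emph{heavy} if its preimage under $\Phi_t$ has Gaussian measure at least $e^{-I_t}$. There are at most $e^{I_t}$ heavy cells. Let $H_t$ be the event that the level-$t$ cell of $X_0$ is heavy. The only level-$0$ cell is $\R^n$, so $H_0$ always holds.

Fix $t\ge1$, condition on $Z_0,\dots,Z_{t-2}$, and pull all cells back by $\Phi_{t-1}$. Let $Q$ be a heavy level-$(t-1)$ cell, so that $\gamma(Q)\ge e^{-I_{t-1}}$. The queries of round $t$ are the same throughout $Q$. They define a partition $\mathcal P$ of $Q$, and hence a function $f_t$. Given $Z_{t-1}=z$, a cell $P\in\mathcal P$ is heavy exactly when $\gamma_{z,\eta_t}(P)\ge e^{-I_t}$.

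Apply \eqref{eq:hybrid} to the preimages, under $x\mapsto s_tz+\eta_tx$, of $Q$ and of its heavy subcells. Given $Z_{t-1}=z$, the probability that $X_{t-1}$ lies in a non-heavy subcell of $Q$ is then at most
\begin{align*}
&\gamma_{z,\eta_t}(Q)-\sum_{P\text{ heavy}}\gamma_{z,\eta_t}(P)+2\kappa_t(1+e^{I_t})\\
&\qquad\le f_t(z)+4e^{-2I_t}.
\end{align*}
By (c) and Theorem~\ref{thm:round}, the average of this over $z\in\mathcal C_{t-1}$ is at most $\gamma(Q)b_t+\kappa_{t-1}+4e^{-2I_t}$. The heavy cells $Q$ are disjoint, and there are at most $e^{I_{t-1}}$ of them. Summing over them gives
\[
\PP(H_{t-1}\setminus H_t)\le b_t+e^{-2I_{t-1}}+4e^{-I_t}.
\]
Since $I_t\ge10\cdot88^t$, it follows from \eqref{eq:budget} that $H_T$ fails with probability at most $1/8+1/100$.

\emph{The output.} Condition on $Z_0,\dots,Z_{T-1}$. The signal is then uniform on $|\mathcal C_T|$ points whose pairwise distances exceed $\sigma_T\sqrt n/2$. Each level-$T$ cell has one output, which is within $\sigma_T\sqrt n/4$ of at most one of these points. So the probability that $H_T$ holds and the strategy succeeds is at most $e^{I_T}/|\mathcal C_T|\le1/100$. The total success probability is below $1/4$.
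\end{proof}

\begin{proof}[Proof of the Gaussian width lower bound]
Put $\beta_t=\alpha^{3^{-t}}$ for $0\le t\le T$. By \eqref{eq:delta},
\[
\beta_{t-1}=\beta_t^3,\qquad\delta_t=\beta_1\cdots\beta_t,\qquad m\beta_t=w^2/\delta_t^2.
\]

\emph{Case 1: $\beta_T\le1/512$.} Choose
\[
\eta_t=2\beta_t,\qquad I_t=576\cdot2^{T-t}m\beta_t.
\]
Then $I_t\ge576w^2$, and
\[
b_t=32\beta_t^2\log\frac1{2\beta_t}+\frac{2^{t-T}}{32}\le16\beta_t+\frac{2^{t-T}}{32}.
\]
Since $\sum_t\beta_t\le2\beta_T$, condition \eqref{eq:budget} holds. Also $\log(mI_T)\le\log576+2w^2\le I_t$, because $m\le e^{w^2}$. Theorem~\ref{thm:lower} therefore gives sets with $\log|\mathcal Z_t|\le CI_t$, at scales $\sigma_t=2^t\delta_t$. Consequently
\begin{align*}
w(K^\circ)&\le\sum_t\sigma_t\sqrt{2\log|\mathcal Z_t|}\\
&\le C\sum_t2^t\delta_t\cdot2^{(T-t)/2}\frac w{\delta_t}\le C_22^Tw,
\end{align*}
for an absolute constant $C_2\ge1$. As $\sum_t\sigma_t\le2$, the set $K^\circ/(C_22^T)$ lies in the unit ball. It has width at most $w$, and no affine strategy achieves error $\delta_T/(12C_2)$ on it with probability $1/2$ at every point. Lemma~\ref{lem:lift} completes this case.

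\emph{Case 2: $\beta_T>1/512$.} Now $\delta_T^2=\alpha/\beta_T\le512\alpha$, and counting suffices. Put $n=m+2$ and $\rho=w/\sqrt n\le1$. The ball of radius $\rho$ in $\R^n$ has width at most $w$. By volume, it contains at least $2^n$ points at pairwise distances greater than $\rho/2$. A deterministic strategy has at most $2^m$ outputs, so it has error at most $\rho/4$ on at most a quarter of these points. Since $\rho\ge\sqrt{\alpha/3}$, averaging and Lemma~\ref{lem:lift} finish the proof.
\end{proof}

\begin{proof}[Proof of the lower bound for generative priors]
Let $M=k\log(LR)$ and $m=\lfloor c_2M/\epsilon\rfloor$ for a small constant $c_2$. Apply Theorem~\ref{thm:lower} with $T=1$, $\eta_1=96\epsilon$, $I_0=10$ and
\[
I_1=8\big(160\log(1/\eta_1)+9m\eta_1\big).
\]
By Lemma~\ref{lem:lift}, $m$ queries cannot achieve error $\epsilon$ on $K=\iota(K^\circ/2)$. Moreover,
\[
\log|K|\le C\big(c_2M+\log(1/\epsilon)+\log M\big)\le M/2,
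\]
if $c_2$ is small enough and the constant $C$ in Theorem~\ref{thm:main} is large enough.

It remains to place $K$ in the range of a Lipschitz map. By volume, the ball of radius $R$ in $\R^k$ contains at least $(LR/2\pi)^k\ge e^{M/2}$ points $z_j$ that are $2\pi/L$-separated. Assign a different $z_j$ to each $x_j\in K$, and fix a unit vector $o$. If $|z-z_j|\le\pi/L$ for an assigned $z_j$, map $z$ to the point at fraction $1-L|z-z_j|/\pi$ along a fixed shortest geodesic from $o$ to $x_j$. Map every other $z$ to $o$. These geodesics have length at most $\pi$, so the map is $L$-Lipschitz. Its range contains $K$.
\end{proof}

\subsection{Analysis of Low-Rank Matrices}

For one round, random low-rank matrices can take the place of the codebooks.

\begin{proof}[Proof of the low-rank lower bound]
Put $p=d-1$ and
\begin{align*}
\epsilon&=10^{-4}\min\{1,(rd/m)^{1/3},d^2/m\},\\
q&=\min\{p,\lfloor r/(64\epsilon^2)\rfloor\}\ge1.
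\end{align*}
Either $q=p$ or $q\ge r/(128\epsilon^2)$. Since $p\ge0.95d$, in both cases
\begin{equation}\label{eq:rank}
320m\epsilon\le0.09pq.
\end{equation}

Let $\mathcal B$ be the set of $Z\in\R^{p\times p}$ with $\|Z\|_F\le1$ and $\|Z\|_*\le\sqrt r/4$. Since $1+\sqrt r/4\le\sqrt r$, the matrix $\mathrm{diag}(1,Z)/\sqrt{1+\|Z\|_F^2}$ lies in $K_{d,r}$ for every $Z\in\mathcal B$. By Lemma~\ref{lem:lift}, it suffices to rule out error $\epsilon/4$ on $\mathcal B$ with $m$ nonadaptive affine queries.

Take four independent matrices. Let $U,V\in\R^{p\times2}$ be standard Gaussian, let $U'$ be uniform on $\{\pm1\}^{p\times q}$, and let $V'\in\R^{p\times q}$ have uniformly random orthonormal columns. Set $Z=Z_0+Z_1$, where
\[
Z_0=\frac{UV^\top}{128p},\qquad Z_1=\frac{\epsilon\,U'V'^\top}{\sqrt{pq}}.
\]
We have $\|Z_1\|_F=\epsilon$ and $\|Z_1\|_*\le\epsilon\sqrt q\le\sqrt r/8$. Also $\E\|Z_0\|_*\le\E\|U\|_F\|V\|_F/(128p)\le1/64$. By Markov's inequality, $Z\in\mathcal B$ with probability at least $7/8$.

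Fix a query $(A,b)$ with $A\ne0$. Given $V$, the variable $\ip{A}{UV^\top}$ is Gaussian with variance $\|AV\|_F^2$. The ratio $\|AV\|_F^2/\|A\|_F^2$ is a convex combination of $\chi^2_2$ variables. Jensen's inequality gives
\[
\E\|AV\|_F^{-1}\le\sqrt{\pi/2}\,\|A\|_F^{-1}.
\]
Hence $\ip{A}{Z_0}$ has density at most $64p/\|A\|_F$. Furthermore,
\[
\E\ip{A}{Z_1}^2=\frac{\epsilon^2}{pq}\E\|AV'\|_F^2=\frac{\epsilon^2\|A\|_F^2}{p^2}.
\]
Apply Lemma~\ref{lem:sign} with $\xi=\ip{A}{Z}+b$ and $N=-\ip{A}{Z_1}$. The answer has entropy at most $320\epsilon$ given $Z_0$. For a deterministic strategy with answer vector $S$, \eqref{eq:rank} then yields
\[
\mathsf I(U';S,Z_0,V')\le\mathsf H(S\mid Z_0)\le0.09pq.
\]

If $\|\hat Z-Z\|_F\le\epsilon/4$, the entrywise sign of $(\hat Z-Z_0)V'$ differs from $U'$ in at most $pq/16$ positions. By Hoeffding's inequality, a Hamming ball of this radius has probability at most $e^{-0.38pq}$. Fano's inequality bounds the success probability by
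\[
\frac{0.09pq+\log2}{0.38pq}<0.34,
\]
since $pq\ge19$. By averaging, the same bound holds for randomized strategies. A strategy that succeeds with probability $1/2$ at each point of $\mathcal B$ would succeed here with probability at least $7/16$, a contradiction.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\section{Conclusion}\label{sec:conc}
We determined the optimal trade-off between sign queries, rounds and accuracy for classes of a given Gaussian width. In the worst case, the factor $1/\epsilon$ by which Gaussian queries exceed the description length cannot be removed by any nonadaptive design. A doubly logarithmic number of rounds is necessary and sufficient to remove it.

These are worst-case statements, and a particular class may be easier. Our lower bounds do not cover sparse vectors or the $\ell_1$ ball, where sparse queries can isolate coordinates. For $T\ge2$ our hard class is a random construction, and we leave open whether approximately low-rank matrices follow the same trade-off.

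\appendices
\section{Construction of the Codebooks}\label{app:code}

We use three standard facts. First, half-spaces in $\R^n$ have VC dimension $n+1$, and intersections of at most $m$ of them have VC dimension at most $Cnm\log(2m)$ \cite{behw}. Second, on a class of VC dimension $v$, the expected uniform deviation of an empirical measure on $N$ points is at most $C\sqrt{v/N}$. Third, for $0<\nu<1$, such a class has a $\nu$-net in $L^1(\gamma)$ of size at most $(2/\nu)^{Cv}$. For the last two facts see \cite[Section 8.3]{hdp}.

\begin{proof}[Proof of Lemma~\ref{lem:code}]
Let $n=\lceil C_1mI_T\rceil$ for a large absolute constant $C_1$, and let $N_t=\lceil n^5e^{6I_t}\rceil$. Then $\log N_t$ satisfies the stated bounds, and $\log N_t\le n/10$. Let $\mathcal C_t$ consist of $N_t$ independent samples from $\gamma$. We show, separately for each $t$, that (a)--(c) hold together with positive probability.

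(a) For independent $g,g'\sim\gamma$, the Gaussian and $\chi^2$ tail bounds give $\PP(|g|>3\sqrt n)\le e^{-2n}$ and $\PP(|g-g'|\le\sqrt n/2)\le e^{-0.6n}$. By a union bound, (a) fails with probability at most $1/10$.

(b) Since $m\le n$, the VC dimension is at most $Cn^3$. The expected uniform deviation is at most $C\kappa_t/n\le\kappa_t/10$. So (b) fails with probability at most $1/10$.

(c) Write $\eta=\eta_{t+1}$, $s=\sqrt{1-\eta^2}$ and $f=f_{t+1}$. For $|z|\le3\sqrt n$,
\begin{equation}\label{eq:ratio}
\frac{d\gamma_{z,\eta}}{d\gamma}(x)=\eta^{-n}e^{|z|^2/2-|z-sx|^2/(2\eta^2)}\le(100/\eta)^n.
\end{equation}
Take a $\nu$-net of the half-spaces, with $\nu=\kappa_t(\eta/100)^n/(8m)$. Since $\log(1/\eta)\le I_T\le n$, we have $\log(1/\nu)\le Cn^2$. The net has at most $e^{Cn^3}$ elements, and these form at most $e^{Cn^4}$ configurations.

For the function $\tilde f$ of any one such configuration, Hoeffding's inequality shows that the sample mean exceeds $\int\tilde f\,d\gamma+\kappa_t/2$ with probability at most $e^{-n^5/2}$. With probability at least $9/10$, this happens for none of them.

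Given an arbitrary configuration, round each half-space to the net. Let $E$ be the union of the symmetric differences, so that $\gamma(E)\le m\nu$. Match the cells of the two configurations by their answer vectors. Matched cells agree outside $E$, and hence
\[
|f(z)-\tilde f(z)|\le2\gamma_{z,\eta}(E).
\]
By \eqref{eq:ratio}, the right side is at most $\kappa_t/4$ at every sample point, provided (a) holds. Its integral against $\gamma$ is $2\gamma(E)\le\kappa_t/4$. Adding the three errors proves (c).
\end{proof}

\section{Proof of Lemmas}\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:lift}]
The point $\iota(x)$ is the projection of $(1,x)$ onto the unit ball, so $\iota$ is $1$-Lipschitz. The Sudakov--Fernique inequality gives the width bound. The query $(b,a)$ on $\iota(x)$ has the answer $\sign(\ip{a}{x}+b)$.

For $x,x'$ in the unit ball, write $\iota(x)=(\lambda,u)$ and $\iota(x')=(\lambda',u')$. Then $\lambda\ge1/\sqrt2$ and
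\[
x-x'=\big[(u-u')-(\lambda-\lambda')x'\big]/\lambda.
\]
Thus $|x-x'|\le2|\iota(x)-\iota(x')|$. Given an estimate within $\epsilon$ of $\iota(x)$, output a point $\hat x$ of the unit ball whose image is closest to it. Then $|\iota(\hat x)-\iota(x)|\le2\epsilon$, so $|\hat x-x|\le4\epsilon$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sign}]
Given $\xi+N=y$, predict the sign $\omega\in\{\pm1\}$ with probability $1/(1+e^{-\omega y/\tau})$. Conditional entropy is at most the expected logarithmic loss of any predictor. Therefore
\[
\mathsf H(\sign\xi\mid\xi+N)\le\E\log\big(1+e^{(|N|-|\xi|)/\tau}\big).
\]
Condition on $N$ and put $\nu=|N|/\tau$. Using the density bound and $\log(1+e^u)\le\max\{u,0\}+e^{-|u|}$, the conditional expectation is at most
\[
2f\tau\int_0^\infty\log(1+e^{\nu-u})\,du\le2f\tau\,(\nu^2/2+2).
\]
Since $\E\nu^2\le1$, the claim follows.
\end{proof}

\begin{thebibliography}{19}
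\bibitem{bb} P. T. Boufounos and R. G. Baraniuk, ``1-bit compressive sensing,'' in \emph{Proc. CISS}, 2008.
\bibitem{jlbb} L. Jacques, J. N. Laska, P. T. Boufounos, and R. G. Baraniuk, ``Robust 1-bit compressive sensing via binary stable embeddings of sparse vectors,'' \emph{IEEE Trans. Inf. Theory}, vol. 59, 2013.
\bibitem{pv} Y. Plan and R. Vershynin, ``Dimension reduction by random hyperplane tessellations,'' \emph{Discrete Comput. Geom.}, vol. 51, 2014.
\bibitem{or} S. Oymak and B. Recht, ``Near-optimal bounds for binary embeddings of arbitrary sets,'' arXiv:1512.04433, 2015.
\bibitem{cy} J. Chen and M. Yuan, ``Optimal quantized compressed sensing via projected gradient descent,'' preprint, 2024.
\bibitem{dms} S. Dirksen, S. Mendelson, and A. Stollenwerk, ``Sharp estimates on random hyperplane tessellations,'' \emph{SIAM J. Math. Data Sci.}, vol. 4, 2022.
\bibitem{ds} S. Dirksen and N. Strachan, ``A resolution of the Gaussian hyperplane tessellation conjecture on the sphere,'' preprint, 2025.
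\bibitem{cmy} J. Chen, A. Mazumdar, and M. Yuan, ``Near-optimal lower bounds on one-bit compressed sensing of approximately sparse signals,'' arXiv:2607.06750, 2026.
\bibitem{abk} J. Acharya, A. Bhattacharyya, and P. Kamath, ``Improved bounds for universal one-bit compressive sensing,'' in \emph{Proc. ISIT}, 2017.
\bibitem{lgts} Z. Liu, S. Gomes, A. Tiwari, and J. Scarlett, ``Sample complexity bounds for 1-bit compressive sensing and binary stable embeddings with generative priors,'' in \emph{Proc. ICML}, 2020.
\bibitem{bfnpw} R. Baraniuk, S. Foucart, D. Needell, Y. Plan, and M. Wootters, ``Exponential decay of reconstruction error from binary measurements of sparse signals,'' \emph{IEEE Trans. Inf. Theory}, vol. 63, 2017.
\bibitem{bl} M.-F. Balcan and P. Long, ``Active and passive learning of linear separators under log-concave distributions,'' in \emph{Proc. COLT}, 2013.
\bibitem{bouf} P. T. Boufounos, ``Angle-preserving quantized phase embeddings,'' in \emph{Proc. SPIE Wavelets and Sparsity XV}, 2013.
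\bibitem{prcs} V. Perchet, P. Rigollet, S. Chassang, and E. Snowberg, ``Batched bandit problems,'' \emph{Ann. Statist.}, vol. 44, 2016.
\bibitem{eldan} R. Eldan, ``Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation,'' \emph{Probab. Theory Related Fields}, vol. 176, 2020.
\bibitem{em} A. El Alaoui and A. Montanari, ``An information-theoretic view of stochastic localization,'' \emph{IEEE Trans. Inf. Theory}, vol. 68, 2022.
\bibitem{hdp} R. Vershynin, \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{lv} L. Lov\'asz and S. Vempala, ``The geometry of logconcave functions and sampling algorithms,'' \emph{Random Structures Algorithms}, vol. 30, 2007.
\bibitem{behw} A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth, ``Learnability and the Vapnik--Chervonenkis dimension,'' \emph{J. ACM}, vol. 36, 1989.
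\end{thebibliography}

\end{document}
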